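# Rescaling frames to recover all signals from unordered partial frame coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frame of $N$ nonzero vectors in $\mathbb R^n$, $n\ge2$, is self-located robust with respect to $m$ erasures if every signal is determined by any $N-m$ of its frame coefficients, given in unknown order. We ask when a given frame acquires this property after its vectors are multiplied by nonzero real scalars. For a full spark frame this is possible exactly when $N-m\ge 2n-1$. If $m\ge2$ and $N-m=2n-1$, it is possible for no other frame. For an arbitrary frame, almost every rescaling works if each nonzero signal has at least $\max\{n+m+1,\,n+2m-1\}$ nonzero coefficients, and this number cannot be lowered. Almost every rescaling also works if the frame does phase retrieval after the removal of any $m+1$ vectors. For $m\le3$, we characterize the phase retrievable frames for which almost every rescaling works. The criterion depends only on which subfamilies are linearly independent. For $m\ge4$ no criterion of this kind exists, already in $\mathbb R^3$.

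*MSC:* 42C15, 94A12

*Keywords:* Self-located robust frames, Full spark frames, Rescaling, Unlabeled sensing

## 1. Introduction

The redundancy of a frame protects a signal against the loss of some of its coefficients. It can also protect against the loss of their labels, so that the receiver needs only an unordered list of numbers. In this paper we study how much a given frame must be changed to offer this second kind of protection.

Throughout, $n\ge2$, $0\le m<N$ and $[N]=\{1,\dots,N\}$. A frame is a spanning sequence $\Phi=\{\varphi_i\}_{1\le i\le N}$ of nonzero vectors in $\mathbb R^n$. It has *full spark* if any $n$ of its vectors form a basis. A sequence of vectors has the *complement property* if, whenever it is split into two parts, one part spans $\mathbb R^n$. By [1], this is equivalent to real phase retrieval.

**Definition 1.1.** (See [6].) A frame is *self-located robust with respect to $m$ erasures*, or *$m$-self-located* for short, if for every bijection $\pi:I\to J$ between subsets of $[N]$ with $N-m$ elements, the equations
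$$\langle f,\varphi_i\rangle=\langle g,\varphi_{\pi(i)}\rangle,\qquad i\in I,$$
imply $f=g$.

Han, Lv and Sun [6] proved that such frames allow stable recovery and must satisfy $N-m\ge2n-1$. They also showed that almost every frame with $N-m\ge2n$ is $m$-self-located, and that $2n-1$ suffices for almost every frame whose vectors have first entry $1$. The bound $2n$ was found independently by Unnikrishnan, Haghighatshoar and Vetterli [13], who called the problem unlabeled sensing. Dokmanić [5] and Tsakiris and Peng [10,12] extended it, again for generic matrices, to transformations other than permutations. Over large finite fields, Con [3], building on [4], reached $2n-1$ with Reed–Solomon codes whose evaluation points are suitably chosen.

In all these results the directions of the frame vectors are free. In applications they are often prescribed, for example by the positions of sensors, and only the gains can be adjusted. For $s\in(\mathbb R\setminus\{0\})^N$, we call $s\Phi=\{s_i\varphi_i\}_{1\le i\le N}$ a *rescaling* of $\Phi$. By [6, Theorem 2.2], a full spark frame with $N\ge n+2$ can be rescaled so that $n+1$ unordered coefficients determine *almost every* signal. See [7,9] for related rescaling results. That theorem leaves an exceptional set of signals, and recovery near this set need not be stable. This raises the following question.

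*Which frames can be rescaled so that every signal is recovered?*

**Definition 1.2.** A frame $\Phi$ is *generically $m$-self-located* if $s\Phi$ is $m$-self-located for Lebesgue almost every $s\in\mathbb R^N$.

We prove that every full spark frame can be rescaled to attain the lower bound $2n-1$. It is enough to project the frame from the origin onto almost any affine hyperplane. Conversely, for $m\ge2$, every $m$-self-located frame with $N-m=2n-1$ has full spark. So for $m\ge2$ the shortest $m$-self-located frames are, up to rescaling, exactly the full spark frames of that length. A two-dimensional counterpart of the converse, for insertion–deletion codes, appears in [11].

For other frames, our conditions involve the least number $d$ of nonzero coefficients of a nonzero signal. When the labels are known, $m$ erasures can be corrected exactly when $d\ge m+1$. We show that a frame is generically $m$-self-located whenever
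$$d\ge\max\{n+m+1,\ n+2m-1\},$$
and that this bound is best possible for all $n$ and $m$. The same conclusion holds if the complement property survives the removal of any $m+1$ vectors. For frames with the complement property and $m\le3$, we give necessary and sufficient conditions in terms of the matroid of the frame, that is, its collection of linearly independent index sets. For $m\ge4$ the matroid does not decide the question. We do not obtain a characterization for all frames, and we do not estimate stability constants.

The decomposition of $\pi$ into cycles is standard in this subject [5,13], and so is the use of dimension counts [10,12]. Weights of very different sizes and cube roots of primes both appear in [6]. Our argument for general frames combines two consequences of each cycle. Multiplying its equations eliminates the weights, and adding them gives an equation for $f-g$ alone.

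Section 2 treats full spark frames and frames of minimal length. Section 3 contains the sufficient conditions for general frames, followed by the characterizations, the examples of sharpness and explicit weights.

## 2. Rescaling full spark frames

For $Y\subset[N]$, let $\operatorname{rk}Y$ be the rank of $\{\varphi_i\}_{i\in Y}$, and let $Y^\perp$ be the orthogonal complement of these vectors. We say that $Y$ *spans* if $\operatorname{rk}Y=n$. The *excess* $\operatorname{ex}Y=|Y|-\operatorname{rk}Y$ is monotone under inclusion. The *support* of a signal $h\neq 0$ is
$$\operatorname{supp}h=\{i:\langle h,\varphi_i\rangle\ne0\}.$$
None of these notions changes under rescaling.

Given a bijection $\pi:I\to J$, draw an arrow from each $i\in I$ to $\pi(i)$. The resulting graph on $[N]$ consists of cycles and of $N-|I|$ paths. A fixed point counts as a cycle, and an isolated vertex counts as a path. For $s\Phi$, the equations in Definition 1.1 read
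$$s_i\langle f,\varphi_i\rangle=s_{\pi(i)}\langle g,\varphi_{\pi(i)}\rangle,\qquad i\in I. \tag{2.1}$$
Adding them over a cycle $C$ gives
$$\Big\langle f-g,\ \sum_{i\in C}s_i\varphi_i\Big\rangle=0. \tag{2.2}$$

If $\langle u,\varphi_i\rangle\neq0$ for all $i$, put
$$\Phi_u=\{\varphi_i/\langle u,\varphi_i\rangle\}_{1\le i\le N}.$$
This is the central projection of $\Phi$ onto the hyperplane $\{x:\langle u,x\rangle=1\}$.

**Theorem 2.1.** *A full spark frame $\Phi$ has an $m$-self-located rescaling if and only if $N-m\ge2n-1$. Moreover:*

(i). *If $N-m\ge2n-1$, then $\Phi_u$ is defined and $m$-self-located for all $u$ outside the zero set of a nonzero polynomial.*

(ii). *If $N-m=2n-1$, then every $m$-self-located rescaling of $\Phi$ has the form $\Phi_u$.*

**Proof.** The inequality is [6, Corollary 3.5]. We reprove it in order to obtain (ii).

Let $s\Phi$ be $m$-self-located and let $|I|=N-m$. Taking the identity for $\pi$ shows that $I$ spans. Now take a cyclic permutation of $I$. The solution space of (2.1) has dimension at least $2n-|I|$. Each solution has the form $(f,f)$ with $s_i\langle f,\varphi_i\rangle$ constant on $I$, so the dimension is at most $1$. Hence $|I|\ge2n-1$.

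If equality holds, there is some $u_I$ with $s_i\langle u_I,\varphi_i\rangle=1$ on $I$. Two sets $I$ that differ in one element share $2n-2\ge n$ indices, so by full spark they have the same $u_I$. Thus $u_I$ does not depend on $I$, which proves (ii).

For (i), it suffices to treat one bijection $\pi:I\to J$ with $|I|=2n-1$ and $s_i=1/\langle u,\varphi_i\rangle$. We test $u$ along suitable curves. Let $B\subset[N]$ have $n-1$ elements, and let $a_b$, $b\in B$, be positive integers. Choose $u_0\ne0$ in $B^\perp$, and vectors $v_b$ with $\langle v_b,\varphi_{b'}\rangle=\delta_{b,b'}$ for $b,b'\in B$. Set
$$u(t)=u_0+\sum_{b\in B}t^{a_b}v_b,\qquad \lambda_i(t)=\langle u(t),\varphi_i\rangle .$$
Then $\lambda_b(t)=t^{a_b}$ for $b\in B$. By full spark, $\lambda_i(0)\neq0$ for $i\notin B$.

*Case 1: $\pi$ has at least $n$ cycles.* Since $|I|<2n$, it has a fixed point $j$. Choose $n-1$ other cycles $C_1,\dots,C_{n-1}$ and elements $b_k\in C_k$. Let $B=\{b_1,\dots,b_{n-1}\}$, with all $a_b=1$. Put
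$$\sigma_k(u)=\sum_{i\in C_k}\frac{\varphi_i}{\langle u,\varphi_i\rangle}.$$
The rational function $t\,\sigma_k(u(t))$ takes the value $\varphi_{b_k}$ at $t=0$, and $B\cup\{j\}$ spans. Hence $\det(\sigma_1(u),\dots,\sigma_{n-1}(u),\varphi_j)$ is a nonzero rational function of $u$. Wherever it is defined and nonzero, (2.2) gives $f=g$.

*Case 2: $\pi$ has at most $n-1$ cycles.* Deleting one element of each cycle from $I$ leaves at least $n$ elements. So there is a set $B\subset I$ of size $n-1$ that contains no whole cycle. For $b\in B$, let $a_b$ be the least $a\geq1$ with $\pi^a(b)\notin B$. Then $\lambda_b/\lambda_{\pi(b)}$ vanishes at $t=0$. Write (2.1) as
$$\langle f,\varphi_i\rangle=\frac{\lambda_i}{\lambda_{\pi(i)}}\langle g,\varphi_{\pi(i)}\rangle\quad(i\in B),\qquad
\langle g,\varphi_{\pi(i)}\rangle=\frac{\lambda_{\pi(i)}}{\lambda_i}\langle f,\varphi_i\rangle\quad(i\in I\setminus B).$$
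No coefficient has a pole at $t=0$. At $t=0$, the first group of equations says that $f$ is a multiple of $u_0$. The second group then determines $g$, because $\pi(I\setminus B)$ has $n$ elements. So the system has rank $2n-1$ at $t=0$.

It follows that some minor of order $2n-1$ of (2.1) is a nonzero rational function of $u$. Wherever it is defined and nonzero, the solution space is a line. This line contains $(u,u)$, so $f=g$. □

**Remark 2.2.** The proof of (i) is valid over any field. There are at most $N^{4n-2}$ bijections to consider. After denominators are cleared, each contributes a polynomial in $u$ of degree at most $2n-1$. We must also avoid the zeros of $N$ linear forms. Hence a suitable $u$ exists over every field with more than $2nN^{4n-2}$ elements.

Over such a field, every MDS code of dimension $n$ and length $N\geq 2n-1$ can be rescaled coordinatewise to withstand an arbitrary permutation together with $N-2n+1$ deletions. This meets the half-Singleton bound [2]. It applies to generalized Reed–Solomon codes with any prescribed evaluation points, whereas the points are chosen in [3,4].

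We turn to the converse.

**Theorem 2.3.** *Let $m\ge2$ and $N=2n-1+m$. A frame with $N$ vectors has an $m$-self-located rescaling if and only if it has full spark.*

The proof rests on two lemmas, which are used again in Section 3.

**Lemma 2.4.** *Let $\Phi$ be $m$-self-located with $m\ge1$, and let $Y=\operatorname{supp}h$ for some $h\neq0$. Then $\operatorname{ex}Y\ge m$. If equality holds, there is some $u$ with $\langle u,\varphi_i\rangle=1$ for all $i\in Y$.*

**Proof.** Let $k+1$ be the rank of the vectors $(\varphi_i,1)\in\mathbb R^{n+1}$, $i\in Y$. It equals $\operatorname{rk}Y$ if such a $u$ exists, and $\operatorname{rk}Y+1$ otherwise. Choose $i_0,\dots,i_k\in Y$ for which these vectors are independent. The differences $\varphi_{i_l}-\varphi_{i_{l-1}}$ are then independent, so there is some $f$ with
$$\langle f,\varphi_{i_l}-\varphi_{i_{l-1}}\rangle=\langle h,\varphi_{i_l}\rangle,\qquad 1\le l\le k. \tag{2.3}$$
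For $g=f-h$, this says that $\langle f,\varphi_{i_{l-1}}\rangle=\langle g,\varphi_{i_l}\rangle$. The coefficients of $f$ and $g$ also agree outside $Y$. So two different signals have $N-|Y|+k$ unordered coefficients in common. This number must be less than $N-m$, which gives $|Y|-(k+1)\ge m$. □

**Lemma 2.5.** *Suppose that $N\ge2n+1$ and that every support has excess greater than $N-2n$. Then $\Phi$ has full spark.*

**Proof.** Let $B$ and $B'$ be disjoint sets of $n$ indices, and suppose that $B$ spans. Then $[N]\setminus B'$ has excess $N-2n$, so it contains no support. Hence $B'$ spans too.

Since $N\ge2n+1$, any two $n$-element sets that differ in one element are both disjoint from some third one. So if one of them spans, the other does. Starting from one basis and exchanging elements, we find that every $n$-element set spans. □

**Proof of Theorem 2.3.** Sufficiency follows from Theorem 2.1. Conversely, apply Lemma 2.4 to an $m$-self-located rescaling. Every support has excess at least $m>N-2n$, so Lemma 2.5 applies. □

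## 3. Generic rescalings of arbitrary frames

We first note that generic weights either all succeed or all fail. Let $M_\pi(s)$ and $D_\pi(s)$ be the matrices with rows
$$(s_i\varphi_i^T,\,-s_{\pi(i)}\varphi_{\pi(i)}^T)\qquad\text{and}\qquad s_i\varphi_i^T-s_{\pi(i)}\varphi_{\pi(i)}^T,\qquad i\in I,$$
respectively. Comparing the dimensions of their kernels shows that all solutions of (2.1) have $f=g$ if and only if
$$\operatorname{rank}M_\pi(s)=n+\operatorname{rank}D_\pi(s). \tag{3.1}$$
This is the criterion of [6, Theorem 3.4]. It also holds for complex $s,f,g$, where we always extend $\langle\cdot,\cdot\rangle$ *bilinearly*.

Call $s\in(\mathbb C\setminus\{0\})^N$ *generic* if every minor of these matrices that is not the zero polynomial is nonzero at $s$. The ranks in (3.1) are the same for all generic $s$. Hence $\Phi$ is generically $m$-self-located if and only if (3.1) holds for all generic $s$ and all $\pi$ with $|I|=N-m$. The real generic weights form an open set of full measure, so they can be taken positive and arbitrarily close to $1$.

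For $1\le k\le n$, define the generalized Hamming weights [14] by
$$d_k=\min\{|Y|:\dim([N]\setminus Y)^\perp\ge k\}.$$
Thus $d=d_1$ is the smallest size of a support. Removing one element from $Y$ lowers the dimension by at most one, so $d_{k+1}\ge d_k+1$. We also put
$$e_m=\max\{\operatorname{ex}P:\ |P|\le m,\ P\text{ does not span}\}.$$
Since the frame vectors are nonzero, $e_m\le\max\{m-1,0\}$.

**Theorem 3.1.** *Suppose that $d\ge n+m+1$. Then $\Phi$ is generically $m$-self-located under either of the following assumptions:*

(i). *every subfamily of $N-m$ vectors has the complement property;*

(ii). $d\ge n+m+e_m$.

**Corollary 3.2.** *A frame is generically $m$-self-located in each of the following cases:*

(a). $d\ge\max\{n+m+1,\ n+2m-1\}$;

(b). *every subfamily of $N-m-1$ vectors has the complement property;*

(c). *it has full spark and $N-m\ge2n$.*

The main step is to describe what a failure for generic weights forces on the frame. A *transversal* of a family of disjoint nonempty sets consists of one element from each set.

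**Lemma 3.3.** *Suppose that $d>m$ and that $\Phi$ is not generically $m$-self-located. Then there are a bijection $\pi:I\to J$ with $|I|=N-m$ and a set $X\subset I$ with the properties below. Here $S=I\setminus X$, $c$ is the number of cycles contained in $S$, $\mu\le m$ is the number of paths that meet $X$, and*
$$q=|S|-c,\qquad \rho=\max\{\operatorname{rk}X,\ \operatorname{rk}\pi(X)\}.$$

(i). *There are distinct nonzero $f,g\in\mathbb C^n$ such that $f\in X^\perp$, $g\in\pi(X)^\perp$, and $\langle f-g,\varphi_i\rangle=0$ for all fixed points $i$. In particular, neither $X$ nor $\pi(X)$ spans.*

(ii). *If $k:=q+\rho+1-n$ is positive, then $k\le n$ and $d_k\le m+q$. In particular,*
$$d\ge n+m+1\quad\Longrightarrow\quad q+\rho\le n-1. \tag{3.2}$$

(iii). *There are $N-m-q-\mu$ disjoint nonempty subsets of $[N]$, called blocks, no transversal of which spans. There are disjoint sets $P\subset X$ and $P'\subset\pi(X)$, each of size $\mu$, that meet no block. If $m=0$, the blocks cover $[N]$.*

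**Proof.** We work over $\mathbb C$, which does not change the rank of any index set. Fix $\pi$ for which (3.1) fails at all generic $s$. For $X\subset I$, let $\Omega_X$ be the set of $s\in(\mathbb C\setminus\{0\})^N$ for which (2.1) has a solution satisfying
$$f\ne g,\qquad \{i\in I:\langle f,\varphi_i\rangle=0\}=X. \tag{3.3}$$
These finitely many sets cover all generic weights, so one of them is Zariski dense in $\mathbb C^N$. Fix such an $X$.

(i). Take a solution satisfying (3.3). For $i\in I$, (2.1) shows that $\langle g,\varphi_{\pi(i)}\rangle=0$ exactly when $i\in X$. Since $d>m$, both $I$ and $J$ span, so $f=0$ if and only if $g=0$. Thus both are nonzero. The assertion about fixed points is (2.2).

(ii). Let $\Sigma$ be the set of $(f,g)\in X^\perp\times\pi(X)^\perp$ such that
$$\prod_{i\in C}\langle f,\varphi_i\rangle=\prod_{i\in C}\langle g,\varphi_i\rangle\qquad\text{for every cycle }C\subset S. \tag{3.4}$$
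This is an algebraic cone that does not depend on $s$. Multiplying (2.1) over a cycle cancels the weights. So $\Sigma$ contains every solution satisfying (3.3), for every $s\in\Omega_X$.

Delete from $S$ one element of each cycle contained in $S$, and call the remaining set $S_0$. Then $|S_0|=q$. The arrows starting in $S_0$ form no cycle, so the map
$$s\mapsto(s_{\pi(i)}/s_i)_{i\in S_0}$$
is onto $(\mathbb C\setminus\{0\})^q$. The image of $\Omega_X$ is therefore Zariski dense in $\mathbb C^q$. By (2.1), it is contained in the image of the rational map
$$(f,g)\mapsto\big(\langle f,\varphi_i\rangle/\langle g,\varphi_{\pi(i)}\rangle\big)_{i\in S_0}$$
on $\Sigma\setminus\{0\}$. This map is constant on lines through the origin. Hence $\dim\Sigma\ge q+1$.

Intersecting a complex algebraic cone with a hyperplane through the origin lowers its dimension by at most one [8, Theorem I.7.2]. On $X^\perp$, the condition $f=0$ consists of $n-\operatorname{rk}X$ linear equations. Therefore
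$$\dim(\Sigma\cap\{f=0\})\ge q+\operatorname{rk}X+1-n.$$
By (3.4), this intersection is the union of the spaces $\{0\}\times(\pi(X)\cup T)^\perp$, where $T$ ranges over the transversals of the cycles contained in $S$. So for some $T$,
$$\dim(\pi(X)\cup T)^\perp\ge q+\operatorname{rk}X+1-n.$$
The sets $\pi(X)$ and $T$ are disjoint, and the complement of their union has $N-|X|-c=m+q$ elements. Intersecting with $\{g=0\}$ instead gives the same statement with $X$ and $\pi(X)$ interchanged. This proves the first assertion of (ii).

If $k\ge1$, then
$$d+k-1\le d_k\le m+q\le m+n+k-1.$$
So $d\le n+m$, and (3.2) follows.

(iii). A *run* is a sequence $v_0,\dots,v_l$, with $l\ge0$ and $v_{j+1}=\pi(v_j)$, such that
$$v_0\in\pi(X),\qquad v_0,\dots,v_{l-1}\in S,\qquad v_l\in X.$$
The blocks are the vertex sets of the runs, together with the cycles contained in $S$. They are pairwise disjoint.

A cycle with $j\ge1$ elements of $X$ splits into $j$ runs. A path with $j\ge1$ elements of $X$ contains $j-1$ runs. So the number of blocks is
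$$c+|X|-\mu=N-m-q-\mu.$$
On each path that meets $X$, put the first element of $X$ into $P$, and the image of the last element of $X$ into $P'$. These vertices are distinct and lie in no block. If $m=0$, there are no paths, and the blocks cover $[N]$.

Take $s\in\Omega_X$ and a solution satisfying (3.3). Along a run, (2.1) gives the telescoping sum
$$\sum_{j=0}^l s_{v_j}\langle f-g,\varphi_{v_j}\rangle
=s_{v_l}\langle f,\varphi_{v_l}\rangle-s_{v_0}\langle g,\varphi_{v_0}\rangle=0.$$
Together with (2.2), this shows that the nonzero vector $f-g$ annihilates $\sum_{i\in D}s_i\varphi_i$ for every block $D$. So every determinant formed from $n$ of these sums vanishes on $\Omega_X$. By density, it vanishes for all $s\in\mathbb C^N$. Taking for $s$ the indicator vector of a transversal, we see that the transversal does not span. □

**Proof of Theorem 3.1.** Suppose that the conclusion fails, and apply Lemma 3.3. Let $R$ be a transversal of the blocks and let $R^c=[N]\setminus R$. Since $R$ does not span, $R^c$ contains a support. With (3.2), we get
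$$d\le|R^c|=m+q+\mu\le n+m-1+(\mu-\rho). \tag{3.5}$$
The set $P$ does not span and has $\mu\le m$ elements, so $\mu-\rho\le\operatorname{ex}P\le e_m$. Thus (3.5) contradicts (ii).

Next, enlarge $P\subset R^c$ to a set $F\subset R^c$ by adding $q$ elements. Then $\operatorname{rk}F\le\rho+q\le n-1$. So $R$ and $F$ are disjoint, neither spans, and $|R|+|F|=N-m$. This contradicts (i). □

**Proof of Corollary 3.2.** Case (a) follows from Theorem 3.1(ii) and the bound on $e_m$.

In case (b), assumption (i) holds, and we only need to check that $d\ge n+m+1$. If a support $Y$ had at most $n+m$ elements, then $[N]\setminus Y$ and a set of $\min\{n-1,|Y|\}$ elements of $Y$ would cover at least $N-m-1$ indices. Neither set spans, contrary to (b).

Case (c) is contained in (b), since $2n-1$ or more vectors of a full spark frame have the complement property. □

### 3.1. Characterization of generically self-located frames

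The complement of a support never spans. So in a frame with the complement property every support spans, and $d\ge n$. For such frames we can also prove necessity.

**Theorem 3.4.** *Let $\Phi$ have the complement property.*

(i). *It is generically $0$-self-located if and only if $d_2\ge n+2$.*

(ii). *For $m=1,2$, it is generically $m$-self-located if and only if $d\ge n+m+1$. The same is true for any $m\ge1$ such that every subfamily of $N-m$ vectors has the complement property.*

(iii). *It is generically $3$-self-located if and only if $d\ge n+4$ and no support of size $n+4$ contains two disjoint triples, each of rank one.*

At length $2n+m$, no assumption on the frame is needed.

**Theorem 3.5.** *Let $m\ge1$ and $N=2n+m$. A frame with $N$ vectors is generically $m$-self-located if and only if it has full spark.*

We need two obstructions. The second comes from the fact that rescaling cannot distinguish one zero coefficient from another.

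**Lemma 3.6.** *Let $m\ge1$ and $Y=\operatorname{supp}h$, where $h\ne0$.*

(i). *If $\Phi$ is generically $m$-self-located, then $\operatorname{ex}Y\ge m+1$.*

(ii). *Suppose that $Y$ is a disjoint union $P\cup P'\cup L$ with $|P|=|P'|=m$, $\operatorname{rk}P=\operatorname{rk}P'=1$ and $\operatorname{rk}Y=|L|+2$. Then no rescaling of $\Phi$ is $m$-self-located.*

**Proof.** (i). By Lemma 2.4, $\operatorname{ex}Y\ge m\geq1$, so there is a nontrivial relation $\sum_{i\in Y}c_i\varphi_i=0$. A vector $u$ with $\langle u,s_i\varphi_i\rangle=1$ on $Y$ can exist only if $\sum_{i\in Y}c_i/s_i=0$. This fails for almost every $s$, which rules out equality in Lemma 2.4.

(ii). The hypothesis is invariant under rescaling, so it is enough to consider $\Phi$ itself. Write $L=\{i_1,\dots,i_k\}$, and choose $p\in P$ and $i_0\in P'$. The vectors $\varphi_p,\varphi_{i_0},\dots,\varphi_{i_k}$ are independent. Hence there is some $f$ satisfying (2.3) and
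$$\langle f,\varphi_p\rangle=0,\qquad \langle f,\varphi_{i_0}\rangle=\langle h,\varphi_{i_0}\rangle.$$
Put $g=f-h$. The coefficients of $f$ vanish on $P$, and those of $g$ vanish on $P'$.

Let $\pi$ be the identity outside $Y$, map $P$ onto $P'$, and send $i_{l-1}$ to $i_l$ for $1\le l\le k$. Its domain has $N-|Y|+m+k=N-m$ elements. The pair $(f,g)$ satisfies the equations of Definition 1.1, although $f\neq g$. □

**Proof of Theorem 3.4.** (i). Suppose that $d_2\le n+1$. Since $d\ge n$, there are a spanning set $Y=\{i_0,\dots,i_n\}$ of size $n+1$ and a two-dimensional space of signals whose coefficients vanish outside $Y$.

The set $Y$ is dependent. As in the proof of Lemma 3.6(i), for almost every $s$ there is no $u$ with $\langle u,s_i\varphi_i\rangle=1$ on $Y$. For such $s$, the vectors $(s_i\varphi_i,1)$, $i\in Y$, are independent. Choose $h\ne0$ in the two-dimensional space with
$$\sum_{i\in Y}s_i\langle h,\varphi_i\rangle=0.$$
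Solve (2.3) for the frame $s\Phi$ with $k=n$, and put $g=f-h$. The coefficient of $f$ at $i_{l-1}$ equals that of $g$ at $i_l$ for $1\le l\le n$. The two signals have the same coefficient sum over $Y$, so the coefficient of $f$ at $i_n$ equals that of $g$ at $i_0$. Their coefficients agree outside $Y$. Thus $s\Phi$ is not $0$-self-located.

Conversely, let $d_2\ge n+2$, and suppose that $\Phi$ is not generically $0$-self-located. Apply Lemma 3.3. If $k\ge2$ in part (ii) of that lemma, then
$$n+k\le d_k\le q\le n+k-1,$$
which is impossible. Hence $k\le1$ and $q\le n$.

For every transversal $R$ of the blocks, $R^c$ has $q$ elements and contains a support. Since $d\ge n$, we have $q=n$, and each $R^c$ is itself a support. The blocks cover $[N]$ and $q>0$, so some block has at least two elements. Two transversals that differ only in this block give two different supports whose union has $n+1$ elements. The corresponding signals are independent, so $d_2\le n+1$, a contradiction.

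(ii). Every support spans, so Lemma 3.6(i) gives the necessity of $d\ge n+m+1$ for every $m\ge1$. Sufficiency follows from Theorem 3.1, since $e_m\le1$ for $m\le2$.

(iii). We have just seen that $d\ge n+4$ is necessary. Suppose that a support $Y$ of size $n+4$ contains two disjoint triples of rank one. The remaining set $L$ has $n-2$ elements, and $\operatorname{rk}Y=n$. By Lemma 3.6(ii), no rescaling is $3$-self-located.

Conversely, let $d\ge n+4$ and suppose that $\Phi$ is not generically $3$-self-located. Then (3.5) reads
$$n+4\le d\le|R^c|\le n+2+\mu-\rho.$$
So $\mu\ge\rho+2$. In particular, $X\neq\emptyset$ and $\rho\ge1$. Since $\mu\le3$, we get $\mu=3$, $\rho=1$ and $|R^c|=d=n+4$. Thus $R^c$ is a support, and it contains the disjoint triples $P$ and $P'$ of rank one. □

**Proof of Theorem 3.5.** Sufficiency is Corollary 3.2(c). For necessity, Lemma 3.6(i) shows that every support has excess at least $m+1>N-2n$. Now apply Lemma 2.5. □

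### 3.2. Sharpness of the conditions

The next result shows that the bound in Corollary 3.2(a) is optimal, and that the matroid criteria of Theorem 3.4 cannot be continued beyond $m=3$ for all frames with the complement property.

**Theorem 3.7.** (i). *For all $n\ge2$ and $m\ge0$, there is a frame with*
$$d=\max\{n+m+1,\ n+2m-1\}-1$$
*that is not generically $m$-self-located. For $m\ge2$, it can be chosen to have no $m$-self-located rescaling at all.*

(ii). *For every $m\ge4$, there are two frames for $\mathbb R^3$ with the complement property and the same matroid, such that one is generically $m$-self-located and the other has no $m$-self-located rescaling.*

**Proof.** (i). For $m\le1$, take a full spark frame with $N=2n-1+m$. Then $d=n+m$. By Theorem 2.1(ii), successful weights have $(1/s_i)_{i\in[N]}$ in a fixed subspace of dimension $n<N$. So they form a null set.

For $m\ge2$, let $h=(1,\dots,1)^T$. Take $m$ nonzero multiples of the first coordinate vector, $m$ of the second, and each remaining coordinate vector once. Add a full spark frame of $2n+2m$ vectors for the hyperplane orthogonal to $h$.

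The support of $h$ has $n+2m-2$ elements. A signal that is not a multiple of $h$ is orthogonal to at most $n-2$ of the added vectors, so its support is larger. Hence $d=n+2m-2$, and Lemma 3.6(ii) applies to $h$.

(ii). Let $E_1,E_2,E_3$ be distinct planes through the origin, with normals $\nu_1,\nu_2,\nu_3$. Choose a group of $m$ vectors in each plane, one vector at a time. Each new vector in $E_j$ is chosen outside the other two planes, and outside every subspace different from $E_j$ that is spanned by at most two earlier vectors.

Then no two vectors are parallel, and a triple is dependent exactly when it lies in one group. So the matroid does not depend on the planes. The largest sets that do not span have $m$ elements. Hence $N=3m$, $d=2m$, and the complement property holds.

Suppose first that the three planes contain a common line. The normals can then be scaled so that $\nu_1-\nu_2=\nu_3$. For any rescaling, $\nu_1$ has $m$ zero coefficients on the first group, $\nu_2$ has $m$ zero coefficients on the second, and their coefficients agree on the third. So these two signals have $2m=N-m$ unordered coefficients in common.

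Now let the normals be independent, and suppose that the frame is not generically $m$-self-located. Since $d=2m\ge m+4$, Lemma 3.3 and (3.5) give
$$q+\rho\le2,\qquad \mu\ge m-2+\rho.$$
If $\rho\le1$, then $\mu\le|X|\le\rho$, because no two vectors are parallel. This is impossible. Hence $\rho=2$, $q=0$ and $\mu=m$.

The sets $X$ and $\pi(X)$ do not span, and they contain the disjoint $m$-element sets $P$ and $P'$. So they are two different groups. Since $q=0$, the set $S$ consists of fixed points. It has $m$ elements and is disjoint from $X$ and $\pi(X)$, so it is the third group. By Lemma 3.3(i), the vectors $f$, $g$ and $f-g$ are nonzero multiples of the three normals. This contradicts their independence. □

### 3.3. Explicit weights

Finally, the weights can be written down. The construction with cube roots in [6] uses $nN$ primes and produces frames of one special form. Here $N$ primes suffice for any rational frame that is generically $m$-self-located.

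**Theorem 3.8.** *Let $\Phi$ be generically $m$-self-located.*

(i). *The frame $\{t^{3^i}\varphi_i\}_{1\le i\le N}$ is $m$-self-located for all but finitely many real $t$.*

(ii). *Suppose that all $\varphi_i$ have rational entries. Let $p_1,\dots,p_N$ be distinct primes, and let $a,b\in\mathbb Q$ with $b\ne0$. Then $\{(a+bp_i^{1/3})\varphi_i\}_{1\le i\le N}$ is $m$-self-located.*

**Proof.** It is enough to show that these weights are generic. Each variable $s_i$ occurs in at most two rows of $M_\pi(s)$ or $D_\pi(s)$. So a nonzero minor has degree at most two in each variable.

By the uniqueness of ternary expansions, the substitution $s_i=t^{3^i}$ sends its distinct monomials to distinct powers of $t$. The result is a nonzero polynomial in $t$, which proves (i).

For (ii), the substitution $s_i=a+bz_i$ gives a nonzero polynomial with rational coefficients, of degree at most two in each $z_i$. The numbers $\prod_i p_i^{k_i/3}$ with $k_i\in\{0,1,2\}$ are linearly independent over $\mathbb Q$ [6, Lemma 3.13]. So this polynomial does not vanish at $z_i=p_i^{1/3}$. The weights are nonzero because they are irrational. □

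For example, let $\varphi_i=(1,i,\dots,i^{n-1})^T$ and $N\geq 2n$. By Corollary 3.2(c) and Theorem 3.8, every real polynomial $f$ of degree less than $n$ is determined by any $2n$ of the numbers $p_i^{1/3}f(i)$, $1\le i\le N$, listed in any order and without their indices.
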